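# A note on the number of semidefinite steps needed to reach a set-semidefinite relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider nonconvex quadratic programs over a compact convex subset of a cone $K$. We ask how fast the successive semidefinite relaxation of Kojima and Tunçel, with all valid convex quadratic inequalities as cuts, catches up with the $K$-semidefinite relaxation. We show that the $k$-th iterate is contained in the $K$-semidefinite relaxation once the constraints are loosened by $O(LD^2\min\{1/k,\ r/k^2\})$. Here $D$ is the diameter of the starting set, $L$ bounds the norms of the quadratic parts of the constraints, and $r$ bounds the number of negative eigenvalues of their convex combinations. The bound is optimal up to an absolute factor for all $k,r\ge1$. For $r\ge128$ it remains optimal when products of valid linear inequalities are added as cuts.

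**Keywords** Quadratic programs · Successive convex relaxation · Copositive and set-semidefinite relaxations · Rate of convergence

**Mathematics Subject Classification** 90C20 · 90C22 · 90C26

## 1 Introduction

A quadratic program (QP) becomes linear when the products $x_ix_j$ are replaced by new variables. Requiring the resulting matrix to be positive semidefinite gives the SDP relaxation. If the variables lie in a cone $K$, one can require instead that the matrix be a sum of rank-one matrices generated by $\mathbb R_+\times K$. This gives the $K$-semidefinite (K-SD) relaxation, which for $K=\mathbb R^n_+$ is the completely positive one. It is sharp for large classes of problems [2], but NP-hard in general. The SDP relaxation is weaker. However, Kojima and Tunçel [6] showed that it converges to the convex hull of the feasible set if it is repeated, each time with cuts valid for the previous iterate.

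Ahmed and Still [1] compare the feasible set of the K-SD relaxation with that of QP. In their Remark 1 they recall the method of [6], and set aside its K-SD analogue because every step would be NP-hard. This suggests a question in the opposite direction. *How many SDP steps are needed to do the work of a single K-SD step?*

We answer this question up to an absolute factor, for the method that uses all valid convex quadratic cuts. For normalized data and accuracy $\varepsilon$, the worst-case number of steps is of order
$$\min\Big\{\frac1\varepsilon,\ \sqrt{\frac r\varepsilon}\Big\},$$
where $r$ counts the concave directions of the constraints (Theorems 2 and 3). The bound depends neither on the dimension nor on the number of constraints, and it needs no constraint qualification. In particular, the method minimizes any quadratic function over any compact convex set with error $O(1/k^2)$ after $k$ steps. The term $1/\varepsilon$ is elementary. The main work is the square root and the matching examples.

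The closest earlier results are the iteration bounds of Kojima and Takeda [5], which Tunçel and Xu [9] extended to discretized methods. They concern the approximation of the convex hull for general quadratic constraints. For that task no bound better than order $1/\varepsilon$ is possible, even if every step is a K-SD step (Example 2). Nor can our rate be obtained from spherical cuts alone (Example 1). Rates of order $1/k^2$ are known for sum-of-squares hierarchies on special sets such as spheres, balls and simplices [4,8]. There $k$ is a polynomial degree, whereas here the set is arbitrary and all matrices have order $n+1$.

Our main tool, Lemma 2, is a quantitative form of Diananda's observation [3] that a copositive matrix with a strictly positive zero is positive semidefinite. Inequalities between cut values and eigenvalues of graphs [7] have a similar flavour, but we do not use them.

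## 2 Notation and known results

We follow the notation of [1]. A quadratic function $q(x)=\gamma+2c^Tx+x^TCx$ is identified with $Q=\begin{pmatrix}\gamma&c^T\\c&C\end{pmatrix}$. For a symmetric matrix $\Sigma$ put
$$Y(x,\Sigma)=\begin{pmatrix}1&x^T\\x&xx^T+\Sigma\end{pmatrix},\qquad\text{so that}\quad Q\bullet Y(x,\Sigma)=q(x)+C\bullet\Sigma .$$
This matrix is positive semidefinite if and only if $\Sigma\succeq0$.

Let $K\subset\mathbb R^n$ be a closed cone and $\mathcal F_0\subset K$ a nonempty compact convex set. Let $S=\{q_j\mid j\in J\}$ be a finite set of quadratic functions with quadratic parts $C_j$. We consider
$$QP:\qquad \min\ c_0^Tx\quad\text{s.t.}\quad x\in\mathcal F:=\{x\in\mathcal F_0\mid q_j(x)\le0,\ j\in J\}.$$
Let $\mathcal C^*_{n+1}(\mathbb R_+\times K)$ be the convex cone generated by the matrices $zz^T$ with $z\in\mathbb R_+\times K$. The projected feasible sets of the two relaxations are
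$$\mathcal F_x^{\rm SDP}(S)=\{x\mid \exists\,\Sigma\succeq0:\ Q\bullet Y(x,\Sigma)\le0\ \ \forall Q\in S\},$$
$$\mathcal F_x^{\text{K-SD}}(S)=\{x\mid \exists\,\Sigma:\ Y(x,\Sigma)\in\mathcal C^*_{n+1}(\mathbb R_+\times K),\ \ Q\bullet Y(x,\Sigma)\le0\ \ \forall Q\in S\}.$$
The first definition is also used for infinite sets of constraints.

All random vectors in this note take finitely many values. Define
$$\mathcal M(S)=\{E\xi\mid \xi\text{ is a random vector in }\mathcal F_0\text{ with }Eq_j(\xi)\le0,\ j\in J\}.$$
This is the K-SD relaxation with $\mathbb R_+\times K$ replaced by the smaller cone generated by $\{1\}\times\mathcal F_0$. Hence
$$\operatorname{conv}\mathcal F\subset\mathcal M(S)\subset\mathcal F_x^{\text{K-SD}}(S).$$

For a compact convex set $G$, let $\mathcal V_+(G)$ be the set of convex quadratic functions that are nonpositive on $G$. Let $\mathcal V_2(G)$ be the set of functions $-\ell\ell'$, where $\ell,\ell'$ are affine and nonnegative on $G$. Starting from $\mathcal F_0=\widehat{\mathcal F}_0$, the successive SDP relaxations are
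$$\mathcal F_{k+1}=\mathcal F_x^{\rm SDP}\big(S\cup\mathcal V_+(\mathcal F_k)\big),\qquad 
\widehat{\mathcal F}_{k+1}=\mathcal F_x^{\rm SDP}\big(S\cup\mathcal V_+(\widehat{\mathcal F}_k)\cup\mathcal V_2(\widehat{\mathcal F}_k)\big).$$
Both are decreasing sequences of compact convex sets, and $\mathcal F\subset\widehat{\mathcal F}_k\subset\mathcal F_k$.

**Theorem 1** ([6]) $\bigcap_k\mathcal F_k=\operatorname{conv}\mathcal F$.

We use three parameters:

- $D$ is the diameter of $\mathcal F_0$;
- $L=\max_j\|C_j\|$, in the spectral norm;
- $r$ is an upper bound on the number of negative eigenvalues of the matrices in $\operatorname{conv}\{C_j\mid j\in J\}$. One may always take $r=n$.

Finally, $S_\varepsilon=\{q_j-\varepsilon\mid j\in J\}$ denotes the loosened constraints.

## 3 Convergence to the K-SD relaxation

Call $Y=Y(x,\Sigma)$ with $\Sigma\succeq0$ *admissible* for $G$ if $Q\bullet Y\le0$ for all $Q\in\mathcal V_+(G)$. Call it *strongly admissible* if this also holds for all $Q\in\mathcal V_2(G)$. For $x\in G$ the matrix $Y(x,0)$ is strongly admissible. Both properties are preserved by convex combinations and by enlarging $G$.

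They are also preserved by affine maps. Indeed, $\iota(x)=Mx+b$ sends $Y(x,\Sigma)$ to $Y(\iota(x),M\Sigma M^T)$, and a cut for $\iota(G)$ composed with $\iota$ is a cut of the same type for $G$.

**Lemma 1** *Let $G\ne\emptyset$ be compact and convex, and let $\Sigma\succeq0$. Then $Y(x,\Sigma)$ is admissible for $G$ if and only if there is a random vector $\xi$ in $G$ with $E\xi=x$ and $\Sigma\preceq\operatorname{Cov}\xi$.*

*Proof* If $\xi$ exists and $q\in\mathcal V_+(G)$, then $q(x)+C\bullet\Sigma\le Eq(\xi)\le0$.

If no such $\xi$ exists, then $(x,xx^T+\Sigma)$ lies outside the closed convex set
$$\operatorname{conv}\{(z,zz^T)\mid z\in G\}-\{(0,Z)\mid Z\succeq0\}.$$
Separation gives a quadratic function with $q(x)+C\bullet\Sigma>0\ge q(z)-C\bullet Z$ for all $z\in G$ and $Z\succeq0$. This forces $C\succeq0$, so $q$ is a violated member of $\mathcal V_+(G)$. □

The problem of minimizing a quadratic function $q$ over a compact convex set $G$ is written in our format as
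$$\min\ w\quad\text{s.t.}\quad q(x)-w\le0,\qquad (x,w)\in\mathcal F_0=G\times I, \tag{1}$$
where $I$ is a compact interval containing the optimal value. Here $\mathcal M(S)$ gives the exact optimal value. Our lower bounds use the following consequence of the definitions.

(P) *Let $R\times\{-\varepsilon\}\subset\mathcal F_i$. If $Y=Y(x,\Sigma)$ is admissible for $R$ and $Q\bullet Y\le-\varepsilon$, then $(x,-\varepsilon)\in\mathcal F_{i+1}$. The same holds for the sets $\widehat{\mathcal F}_i$ and strongly admissible matrices.*

A small example shows what rate one can hope for.

**Example 1** Take $q(x)=x_1x_2$, $G=[0,1]^2$ and $I=[-1,1]$ in (1). The optimal value is $0$. We claim that
$$\min_{\mathcal F_k}w\le-2^{-18}/k^2\qquad(k\ge1).$$
Put $\theta=1/(2k)$, $\delta=\theta/512$, $s=\delta^2$ and $\varepsilon=\theta\delta/128=2^{-18}/k^2$. Let $o=(\frac12,2s)$ and $o'=(2s,\frac12)$. Define
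$$R_i=o+(1-\theta)^i\big([-\tfrac12,\tfrac12]\times[-2s,2s]\big),$$
and let $R_i'$ be its mirror image, centred at $o'$. We show by induction that $(R_i\cup R_i')\times\{-\varepsilon\}\subset\mathcal F_i$ for $i\le k$. This is clear for $i=0$.

Let $i<k$, so that $(1-\theta)^i\ge\frac12$, and put $d=o-o'$. Let $\xi=o'$ with probability $s$, and $\xi=o+\frac s{1-s}d\pm\frac18e_1$ with probability $\frac{1-s}2$ each. Then $\xi\in R_i\cup R_i'$ and $E\xi=o$. Moreover,
$$\operatorname{Cov}\xi=uu^T+u'u'^T,\qquad u=\sqrt{\tfrac{s}{1-s}}\;d,\quad u'=\tfrac18\sqrt{1-s}\;e_1 .$$
The matrix $\Sigma=\frac12(u+u')(u+u')^T$ satisfies $\Sigma\preceq\operatorname{Cov}\xi$ and $\Sigma_{12}\le\frac12u_1'u_2\le-\delta/64$.

For $x\in R_i$, the matrix $Y=(1-\theta)Y(x,0)+\theta Y(o,\Sigma)$ is therefore admissible for $\operatorname{conv}(R_i\cup R_i')$. Since $q\le4s$ on $R_i$, we get $Q\bullet Y\le4s-\theta\delta/64=-\varepsilon$. The points $(1-\theta)x+\theta o$ fill $R_{i+1}$, so (P) and symmetry complete the induction.

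If only balls and half-spaces are used as cuts, the convergence is slower. Take $s=0$ above, so that $R_i$ is a segment on which $q=0$. Put $\Sigma=\frac1{32}(1,-1)^T(1,-1)$. Its trace equals the variance of the two equally likely points $o\pm\frac14e_1\in R_i$, so $Y(o,\Sigma)$ satisfies all these cuts. The same induction then gives an error of at least $\theta/32=1/(64k)$.

The next lemma controls how much is lost by allowing every $0\preceq\Sigma\preceq\operatorname{Cov}\xi$ in place of a true covariance matrix. It is proved in the Appendix.

**Lemma 2** *Let $C$ be symmetric with $\|C\|\le1$ and at most $r\ge1$ negative eigenvalues. Let $\xi$ be a random vector with $E\xi=0$ and $|\xi|\le1$, and let $\eta\ge0$. Suppose that $E\,\zeta^TC\zeta\ge-\eta$ for every random vector $\zeta$ with mean $0$ that takes values in the convex hull of the values of $\xi$. Then*
$$-C\bullet\Sigma\le130\sqrt{r\eta}\qquad\text{whenever}\quad0\preceq\Sigma\preceq\operatorname{Cov}\xi .$$

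We can now state the main result.

**Theorem 2** *For every $k\ge1$,*
$$\widehat{\mathcal F}_k\subset\mathcal F_k\subset\mathcal M(S_{\varepsilon_k})\subset\mathcal F_x^{\text{K-SD}}(S_{\varepsilon_k}),\qquad\text{where}\quad\varepsilon_k=LD^2\min\Big\{\frac1k,\ \frac{42000\,r}{k^2}\Big\}.$$

*Proof* Only the middle inclusion needs proof. Fix $q\in\operatorname{conv}S$ with quadratic part $C$, and put $\kappa=LD^2$. For $x\in\mathcal F_0$ define
$$\varphi(x)=\min_\xi Eq(\xi),\qquad \Psi(x)=\sup_{\xi,\Sigma}\{-C\bullet\Sigma\mid0\preceq\Sigma\preceq\operatorname{Cov}\xi\},$$
where $\xi$ ranges over the random vectors in $\mathcal F_0$ with mean $x$. Thus $\varphi$ is the convex envelope of $q$, and $0\le\Psi\le\kappa$.

For each such $\xi$ we have $C\bullet\operatorname{Cov}\xi=Eq(\xi)-q(x)\ge\varphi(x)-q(x)$. Lemma 2, applied to $C/L$ and $(\xi-x)/D$, therefore gives
$$\Psi(x)^2\le b\,\big(q(x)-\varphi(x)\big),\qquad b:=130^2r\kappa . \tag{2}$$
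If $b=0$, then $\Psi=0$ directly from the definition.

Next let $x\in\mathcal F_{i+1}$. By Lemma 1 there are a matrix $\Sigma$ and a random vector $\xi$ in $\mathcal F_i$ with
$$E\xi=x,\qquad0\preceq\Sigma\preceq\operatorname{Cov}\xi,\qquad q(x)+C\bullet\Sigma\le0 .$$
For each value $z$ of $\xi$, choose any pair $(\xi_z,\Sigma_z)$ allowed in the definition of $\Psi(z)$. Draw first $z$ according to $\xi$, and then $\xi_z$. The resulting random vector has mean $x$, and its covariance is
$$\operatorname{Cov}\xi+\sum_z\Pr(\xi=z)\operatorname{Cov}\xi_z\ \succeq\ \Sigma+\sum_z\Pr(\xi=z)\,\Sigma_z\ \succeq\ 0 .$$
Taking the supremum over these choices yields
$$\Psi(x)\ge-C\bullet\Sigma+E\Psi(\xi)\ge q(x)+E\Psi(\xi). \tag{3}$$

Now let $x\in\mathcal F_k$. We claim that $\varepsilon:=\varphi(x)\le\varepsilon_k$. If $b=0$, then (3) gives $\varphi(x)\le q(x)\le0$. So we may assume $b>0$ and $\varepsilon>0$.

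Start from $\xi_0=x$, and apply (3) at each value of $\xi_i$ to obtain $\xi_{i+1}$. This gives random vectors $\xi_i$ in $\mathcal F_{k-i}$, all with mean $x$. Put $u_i=E\Psi(\xi_i)\in[0,\kappa]$. By (3), (2) and Jensen's inequality,
$$u_i-u_{i+1}\ \ge\ Eq(\xi_i)\ \ge\ E\varphi(\xi_i)+\frac{E\Psi(\xi_i)^2}{b}\ \ge\ \varepsilon+\frac{u_i^2}{b}\qquad(0\le i<k).$$
Summing gives $k\varepsilon\le\kappa$. Furthermore,
$$k\le\sum_{i<k}\frac{u_i-u_{i+1}}{\varepsilon+u_i^2/b}\le\int_0^\infty\frac{du}{\varepsilon+u^2/b}=\frac\pi2\sqrt{\frac b\varepsilon}.$$
Hence $\varepsilon\le(65\pi)^2r\kappa/k^2$. Since $(65\pi)^2<42000$, the claim follows.

Finally, the vectors $(Eq_j(\xi))_{j\in J}$, with $\xi$ in $\mathcal F_0$ and $E\xi=x$, form a compact convex set. Suppose this set were disjoint from $(-\infty,\varepsilon_k]^J$. Separation would then give some $q\in\operatorname{conv}S$ with $\varphi(x)>\varepsilon_k$, contrary to the claim. So $x\in\mathcal M(S_{\varepsilon_k})$. □

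**Corollary 1**

(a) *Suppose that $\lambda\ge0$ and $c_0^Tx+\sum_j\lambda_jq_j(x)\ge v$ on $\mathcal F_0$. Then $c_0^Tx\ge v-\varepsilon_k\sum_j\lambda_j$ on $\mathcal F_k$.*

(b) *For problem (1) we have $0\le\min_Gq-\min_{\mathcal F_k}w\le\varepsilon_k$, where $D$ may be taken to be the diameter of $G$.*

*Proof* For (a), write $x\in\mathcal F_k$ as $E\xi$ with $Eq_j(\xi)\le\varepsilon_k$, and take expectations. For (b), use (a) with $\lambda=1$. The method commutes with rescaling $w$, which leaves $L$ and $r$ unchanged and makes $I$ as short as we like. □

The hypothesis of (a) holds for every feasible solution $(\lambda,v)$ of the conic dual of the K-SD relaxation. So whenever that dual attains the optimal value of QP, the successive SDP bounds converge to this value with error $O(1/k^2)$.

## 4 Sharpness

Example 1 is solved exactly by one product of linear inequalities. One might therefore expect the cuts $\mathcal V_2$ to improve the rate. In the worst case they do not.

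**Theorem 3** *For every integer $r\ge1$ there is a problem of the form (1) with the following properties. The set $\mathcal F_0$ is a polytope in a polyhedral cone $K$, we have $L\le1$ and $D\le17$, and $q$ has at most $r$ negative eigenvalues. The problem and its K-SD relaxation both have optimal value $0$, but*
$$\min_{\mathcal F_k}w\le-2^{-25}\min\Big\{\frac1k,\ \frac r{k^2}\Big\}\qquad\text{for all }k\ge1 .$$
*If $r\ge128$, the same holds with $\widehat{\mathcal F}_k$ in place of $\mathcal F_k$.*

In these problems $w\ge-\varepsilon$ holds on $\mathcal F_x^{\text{K-SD}}(S_\varepsilon)$. Hence $\varepsilon_k$ in Theorem 2 is optimal up to an absolute factor.

*Proof* For $r<128$ use Example 1 with $K=\mathbb R^2_+\times\mathbb R$. Now let $r\ge128$.

*Step 1: a building block.* Write $y=(a,b)\in\mathbb R^{64}\times\mathbb R^{64}$, and put
$$P=\operatorname{conv}\{(s,s_le_l)\mid s\in\{\pm1\}^{64},\ 1\le l\le64\},\qquad p(y)=1-a^Tb .$$
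On $P$ we have $\|a\|_\infty\le1$ and $\|b\|_1\le1$, so $p\ge0$. Also $p$ vanishes at the vertices of $P$. Let
$$N=\begin{pmatrix}I/2\\I/16\end{pmatrix},\qquad\Sigma_0=NN^T,\qquad Y_0=Y(0,\Sigma_0).$$
The value of $p$ at $Y_0$ is $1-64/32=-1$. We show that $Y_0$ is strongly admissible for $P$.

The uniform distribution on the points $(s,s_le_l)$ has mean $0$, and its covariance $V$ satisfies
$$V-\Sigma_0=\begin{pmatrix}1&1/64\\1/64&1/64\end{pmatrix}\otimes I-\Sigma_0=\begin{pmatrix}3/4&-1/64\\-1/64&3/256\end{pmatrix}\otimes I\succeq0 .$$
So $Y_0$ is admissible by Lemma 1.

Next we check that $(a,b)=Nu$ lies in $P$ whenever $|u|\le1$. We have $\|b\|_1\le\frac12$ and $\|a-b\|_\infty<\frac12$. The weights $\pi_l=|b_l|+(1-\|b\|_1)/64$ lie in $(0,\frac12)$ and sum to $1$. Define $a^l\in[-1,1]^{64}$ by
$$a^l_l=b_l/\pi_l,\qquad a^l_j=(a_j-b_j)/(1-\pi_j)\quad(j\ne l).$$
Then $(a^l,a^l_le_l)\in P$ and $\sum_l\pi_l\,(a^l,a^l_le_l)=(a,b)$, as required.

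Consequently, if $\gamma+c^Ty\ge0$ on $P$, then $|N^Tc|\le\gamma$. For two such functions we obtain $\gamma\gamma'+c^T\Sigma_0c'\ge0$. Thus $Y_0$ is strongly admissible.

*Step 2: the problem.* Let $m=\lfloor r/64\rfloor\ge2$. Let $K_1$ be the product of $m$ copies of the cone $\{(t,ty)\mid t\ge0,\ y\in P\}$. Write $x\in K_1$ in blocks $(t_\beta,a_\beta,b_\beta)$, and put
$$q(x)=\sum_{\beta=1}^m\big(t_\beta^2-a_\beta^Tb_\beta\big),\qquad G=\Big\{x\in K_1\ \Big|\ \sum_\beta t_\beta=1\Big\},$$
with $I=[-1,1]$ and $K=K_1\times\mathbb R$.

The form $q$ is nonnegative on $K_1$ and has zeros in $G$. So the problem and its K-SD relaxation have value $0$. Moreover $L=1$, and $q$ has $64m\le r$ negative eigenvalues. Since $|x|^2\le66$ on $G$, we have $D\le17$.

*Step 3: points that survive $k$ steps.* Fix $k$ and put
$$\theta=\frac1{12}\min\Big\{\frac1k,\ \frac{m-1}{k^2}\Big\},\qquad\varepsilon=\frac\theta4 .$$
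Starting from $\alpha_0=1$ and $\sigma_0=\delta_0=0$, define
$$\alpha_{i+1}=(1-\theta)\alpha_i,\qquad\sigma_{i+1}=(1-\theta)\sigma_i+\frac{\theta\delta_i}{m-1},\qquad\delta_{i+1}=(1-\theta)\delta_i+\theta\Big(1-\frac{\delta_i}{m-1}\Big).$$
These numbers are nonnegative, and $\alpha_i+\sigma_i+\delta_i=1$. For $i\le k$ they satisfy
$$\alpha_i\ge\tfrac{11}{12},\qquad\delta_i\le k\theta,\qquad\sigma_i\le k^2\theta^2/(m-1).$$

For $y\in P$, let $\iota_{\beta,i}(y)$ be the point whose block $\beta$ is $(\alpha_i+\sigma_i,\ \alpha_iy)$ and whose other blocks are $(\delta_i/(m-1),\,0)$. Then
$$q(\iota_{\beta,i}(y))=\alpha_i^2\,p(y)+\rho_i,\qquad\rho_i:=2\alpha_i\sigma_i+\sigma_i^2+\frac{\delta_i^2}{m-1}\le\frac{3k^2\theta^2}{m-1}\le\frac\theta4 .$$
We show by induction that $\iota_{\beta,i}(P)\times\{-\varepsilon\}\subset\widehat{\mathcal F}_i$ for all $\beta$ and all $i\le k$. This is clear for $i=0$.

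Let $i<k$, and let $Y_\beta$ be the image of $Y_0$ under $\iota_{\beta,i}$. For a vertex $v$ of $P$ put
$$Y=(1-\theta)\,Y(\iota_{\beta,i}(v),0)+\frac\theta{m-1}\sum_{\beta'\ne\beta}Y_{\beta'} .$$
This matrix is strongly admissible for $\operatorname{conv}\bigcup_{\beta'}\iota_{\beta',i}(P)$. By the recursion, its $x$-part is $\iota_{\beta,i+1}(v)$. Furthermore,
$$Q\bullet Y=\rho_i-\theta\alpha_i^2\le\theta/4-\theta/2=-\varepsilon .$$
Now (P) and the convexity of $\widehat{\mathcal F}_{i+1}$ complete the induction.

Since $m-1\ge r/192$, we have $\varepsilon\ge2^{-14}\min\{1/k,\ r/k^2\}$. This proves the bound for $\widehat{\mathcal F}_k$, and hence for $\mathcal F_k$. □

The rate $1/k^2$ depends on the target being the K-SD relaxation. It fails for the convex hull, even for the K-SD analogue of the method mentioned in [1, Remark 1].

**Example 2** Let $G=\{x\in\mathbb R^3\mid\|x\|_1\le1\}$. Minimize $w$ over $G\times[-1,1]$ subject to
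$$x_1x_2\le w,\qquad x_1x_3\le w,\qquad x_2x_3\le w .$$
One of the three products is always nonnegative, so the optimal value is $0$. Let $\mathcal G_0=G\times[-1,1]$, and let $\mathcal G_{i+1}$ be the set $\mathcal M(S)$ formed with $\mathcal G_i$ in place of $\mathcal F_0$.

Put $\theta=1/(2k)$ and $\varepsilon=\theta/48$. Suppose that $\rho G\times\{-\varepsilon\}\subset\mathcal G_i$ with $\rho\ge\frac12$. Let $\xi$ be a fixed vertex of $\rho G$ with probability $1-\theta$. With probability $\theta$, let it be uniform on the six points $\rho(e_j-e_l)/2$, $j\ne l$. Each of the three products then has expectation $-\theta\rho^2/12\le-\varepsilon$. Hence $(1-\theta)\rho G\times\{-\varepsilon\}\subset\mathcal G_{i+1}$.

Since $(1-\theta)^k\ge\frac12$, we conclude that $\min_{\mathcal G_k}w\le-1/(96k)$.

*Remark 1* As in [6], the method is conceptual, because each step uses infinitely many cuts. Theorem 2 counts steps and is not a statement about running time. We have not tried to optimize the constants.

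## Appendix

*Proof of Lemma 2* By continuity we may assume $\eta>0$. Since $-C\bullet\Sigma\le\operatorname{tr}\Sigma\le1$, we may also assume $r\eta\le1$. Put
$$\tau=32\sqrt{\eta/r},\qquad\text{so that}\quad32\eta/\tau=\sqrt{r\eta}\le1 .$$

Let $\xi$ take the values $v_1,\dots,v_N$ with probabilities $p_i>0$. Equip $\mathbb R^N$ with the inner product $\langle f,g\rangle=\sum_ip_if_ig_i$ and its norm $\|\cdot\|$, and write $\|f\|_1=\sum_ip_i|f_i|$. Gradients and adjoints refer to this inner product. Put $Tf=\sum_ip_if_iv_i$ and $C[u]=u^TCu$. Then
$$T\mathbf 1=0,\qquad|Tf|\le\|f\|_1\le\|f\|,\qquad TT^*=\operatorname{Cov}\xi .$$

*Step 1: a well chosen minimizer.* Let $h$ be the Huber function: $h(s)=s^2$ for $|s|\le1$, and $h(s)=2|s|-1$ otherwise. It is convex and continuously differentiable. Both $h$ and $h'$ are $2$-Lipschitz, so
$$h(s+a+b)\le h(s)+h'(s)(a+b)+a^2+4|b| . \tag{4}$$
Define
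$$H(z)=\sum_ip_i\,h(z_i-\tfrac12),\qquad F(z)=C[Tz]+\tau H(z),\qquad\Delta=\{z\ge0\mid\langle z,\mathbf 1\rangle\le1\}.$$
The point $z^0=\frac12\mathbf 1$ is interior to $\Delta$, and $Tz^0=0$.

The convex envelope of $F$ on $\Delta$ has a subgradient at $z^0$. By Carathéodory's theorem, its value at $z^0$ is attained by a finite convex combination. Hence there are an affine function $\ell\le F$ on $\Delta$ and a random point $y$ in $\Delta$ with $Ey=z^0$, such that $F(y)=\ell(y)$ for every value of $y$.

Put $\nu=\nabla(F-\ell)(y)$. Every value of $y$ minimizes $F-\ell$ on $\Delta$, so $\langle\nu,z^0-y\rangle\ge0$. Convexity of $H$ and $H(z^0)=0$ give
$$\langle\nu,z^0-y\rangle+\tau H(y)\le-2C[Ty]-\langle\nabla\ell,z^0-y\rangle .$$
The last term has mean $0$. The random vector $Ty$ has mean $0$ and takes values in $\operatorname{conv}\{v_i\}$, so $E\,C[Ty]\ge-\eta$. We can therefore fix a value of $y$ with
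$$\langle\nu,z^0-y\rangle+\tau H(y)\le2\eta . \tag{5}$$

In particular $H(y)\le2\eta/\tau\le\frac1{16}$, and Jensen's inequality gives $\langle y,\mathbf 1\rangle\le\frac34$. So only the constraints $z\ge0$ can be active at $y$. It follows that $\nu_i\ge0$ and $\nu_iy_i=0$ for all $i$, and thus $\langle\nu,z^0-y\rangle=\frac12\sum_ip_i\nu_i$.

Let $A=\{i\mid y_i<\frac14\}$. Since $H(y)\ge\frac1{16}\sum_{i\in A}p_i$, inequality (5) yields
$$\sum_{i\in A}p_i\Big(1+\frac{\nu_i}\tau\Big)\le\frac{32\eta}\tau=\sqrt{r\eta}. \tag{6}$$

*Step 2: near convexity outside $A$.* Let $U=\{f\mid f_i=0\text{ for }i\in A\}$. Take $f\in U$ with $\|f\|_\infty\le\frac18$, an index $i$, and $0\le t\le\frac18$. Then $y+f+(t/p_i)e_i\in\Delta$ and $\langle\nu,f\rangle=0$. Expanding the nonnegative function $F-\ell$ at this point and using (4), we get
$$0\le C[Tf+tv_i]+\tau\|f\|^2+t(\nu_i+4\tau). \tag{7}$$
Taking $t=0$ and scaling $f$ shows that the quadratic form
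$$W(f):=C[Tf]+2\tau\|f\|^2$$
satisfies $W(f)\ge\tau\|f\|^2$ on $U$. So $\sqrt W$ is a Euclidean norm on $U$.

*Step 3: the mixed terms.* We claim that for every $i$ and every $f\in U$,
$$|v_i^TC\,Tf|\le4R_i\sqrt{W(f)},\qquad R_i:=\sqrt{4+\nu_i/\tau}. \tag{8}$$
Write $R=R_i\ge2$ and $t=\tau R^2=\nu_i+4\tau$. Normalize $W(f)=1$, so that $\|f\|^2\le1/\tau$. If $t>\frac18$, then $|v_i^TC\,Tf|\le\tau^{-1/2}<\sqrt8\,R$, and (8) holds.

Suppose $t\le\frac18$. Let $f'$ be $f$ truncated to the interval $[-M,M]$, where $M=1/(4\tau R)$, and let $f''=f-f'$. Since $|s|-M\le s^2/(4M)$ for all real $s$, we have
$$\|f''\|_1\le\frac{\|f\|^2}{4M}\le R .$$
Hence $W(f'')\le R^2+2\tau\|f\|^2\le R^2+2$. By the triangle inequality, $\sqrt{W(f')}\le1+\sqrt{R^2+2}\le2R$.

Put $a=\tau R/2$. Then $\|af'\|_\infty\le\frac18$, and (7) applied to $\pm af'$ gives
$$2at\,|v_i^TC\,Tf'|\le a^2W(f')+2t^2\le3t^2 .$$
Thus $|v_i^TC\,Tf'|\le3R$. Together with $|v_i^TC\,Tf''|\le\|f''\|_1\le R$, this proves (8).

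*Step 4: summing the negative eigenvalues.* Let $W(\cdot,\cdot)$ be the inner product on $U$ that belongs to $W$. By (8) there are $w_i\in U$ with
$$v_i^TC\,Tg=W(w_i,g)\quad(g\in U),\qquad W(w_i)\le16R_i^2 .$$
For $f\in\mathbb R^N$, let $g\in U$ be obtained by setting the coordinates in $A$ to zero. Put $w(f)=\sum_{i\in A}p_if_iw_i$ and $v(f)=\sum_{i\in A}p_if_iv_i$. Then
$$C[Tf]=W(g)-2\tau\|g\|^2+2W(w(f),g)+C[v(f)]\ \ge\ -2\tau\|f\|^2-W(w(f))-|v(f)|^2 .$$

The operator $T^*CT$ has at most $r$ negative eigenvalues. Let $f^1,f^2,\dots$ be orthonormal eigenvectors for them. Apply Bessel's inequality to each coordinate of $w(\cdot)$ and $v(\cdot)$ in an orthonormal basis, and then use (6). This gives
$$-\sum_lC[Tf^l]\le2\tau r+\sum_{i\in A}p_i\big(16R_i^2+1\big)\le64\sqrt{r\eta}+65\sqrt{r\eta}.$$

Finally, $0\preceq\Sigma\preceq TT^*$ implies that $\Sigma=TZT^*$ for some operator $Z$ with $0\preceq Z\preceq I$. Therefore
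$$C\bullet\Sigma=\operatorname{tr}(T^*CTZ)\ge\sum_lC[Tf^l]\ge-129\sqrt{r\eta}. \qquad\square$$
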